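\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[numbers]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{fact}{Fact}
\theoremstyle{definition}
\newtheorem{example}{Example}
\newtheorem{remark}{Remark}

\newcommand{\pref}{\succsim}
\newcommand{\SD}{\ensuremath{\mathit{SD}}}
\newcommand{\DL}{\ensuremath{\mathit{DL}}}
\newcommand{\MR}{\ensuremath{\mathit{MR}}}

\title{A Short Proof of Very Strong Participation\\ for the Maximal Recursive Rule}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A randomized voting rule satisfies very strong participation if casting a vote never hurts an agent, and strictly helps her whenever there is room for improvement. Aziz (2016) showed that the maximal recursive rule has this property with respect to stochastic dominance (\SD) and the downward lexicographic extension (\DL). We give a short, self-contained proof for arbitrary weak orders. It consists of one induction for one inequality: when an agent joins $n-1$ others, the probability of an outcome that she ranks below any given alternative falls to at most $(n-1)/n$ times its former value.
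\end{abstract}

\section{Introduction}

A voting rule should give people a reason to vote. When the outcome is a lottery over the alternatives, each ballot can move a little probability, so we may ask that voting be strictly profitable unless the agent would get her ideal outcome anyway. \citet{BBH15} call this requirement \emph{very strong participation}. If lotteries are compared by stochastic dominance (\SD), the agent has to profit whichever utility function represents her ranking.

The main theorem of \citet[Theorem~5]{Aziz16} is that the \emph{maximal recursive rule} (\MR) of \citet{Aziz13} meets this requirement. \MR{} divides the probability among certain subsets of the alternatives and then calls itself on each subset. A new agent changes both the division and the subsets. The original proof, the only one we know of, has two stages. The first shows that the agent's favourite alternatives gain probability. The second compares the recursion trees with and without her, finds the highest node at which they disagree, interprets the disagreement as transfers of probability in her favour, and continues down the trees.

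\paragraph{Contributions}
We prove the theorem by bounding the probability of the outcomes that the agent \emph{dislikes}. This simplifies the argument in two ways.
\begin{itemize}
\item No trees are compared and no transfers are traced. In any call that can still avoid the disliked outcomes, each subset that the agent creates or shrinks contains none of them, so its term in the recursion is zero. The remaining terms are bounded one at a time.
\item Strictness needs no separate stage. The induction produces a factor $(n-1)/n$, which gives the weak and the strict part of the theorem together. This factor is best possible.
\end{itemize}
The proof uses only the definition of \MR.

\section{Related Work}

\citet{BBH15} introduced very strong \SD-participation and proved it for random serial dictatorship. The work closest to ours is that of \citet{Aziz16}. One of our steps, that an alternative outside the new agent's favourites gains no points when she votes, is asserted in his proof. We include its short justification.

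Related arguments are known for rules without recursion. Up to the handling of ties, one level of \MR{} is the conditional utilitarian rule of \citet{Duddy15}, for which \citet{ABM19} proved strict participation under dichotomous preferences. \citet{ALR18} proved very strong \SD-participation for a different rule, rank maximal equal contribution, and the factor $(n-1)/n$ already appears in their calculation. Our inequality is also an ordinal analogue of the contribution incentive-compatibility of \citet{BBG22}, who note that the conditional utilitarian rule has that property under dichotomous preferences. What we add is the observation that this kind of bound, once stated for the disliked outcomes, passes directly through the recursion of \MR.

\section{Preliminaries}

Let $A$ be a finite set of alternatives and $N$ a set of $n$ agents. A \emph{profile} $\pref$ gives each $j\in N$ a complete and transitive relation $\pref_j$ on $A$, with strict part $\succ_j$. Deleting agent $i$ gives the profile $\pref_{-i}$. A \emph{lottery} is a probability distribution $p$ on $A$. For a real function $g$ on alternatives and a set $X$, we write $g(X)=\sum_{x\in X}g(x)$. A \emph{social decision scheme} maps each profile, with any number of agents, to a lottery.

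A \emph{lower set} of agent $i$ is a set $\{x\in A: y\succ_i x\}$ with $y\in A$. In particular, $A$ itself is not a lower set. Agent $i$ compares lotteries in one of two ways.
\begin{itemize}
\item \emph{Stochastic dominance:} $p\pref_i^{\SD}q$ if $p(L)\le q(L)$ for each of her lower sets $L$. This is the usual definition, written in terms of complements.
\item \emph{Downward lexicographic:} $p\pref_i^{\DL}q$ if $p$ and $q$ agree on the probabilities of all her indifference classes, or $p$ gives more to the best class on which they disagree.
\end{itemize}

\section{Participation}

Let $\mathcal E\in\{\SD,\DL\}$. Following \citet{BBH15}, a social decision scheme $f$ satisfies \emph{very strong $\mathcal E$-participation} if, for every profile $\pref$ and every agent $i$,
\begin{itemize}
\item $f(\pref)\pref_i^{\mathcal E}f(\pref_{-i})$, and
\item this preference is strict if some lottery $r$ satisfies $r\succ_i^{\mathcal E}f(\pref_{-i})$.
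\end{itemize}
We take $n\ge2$, so that $f(\pref_{-i})$ is defined. Remark~\ref{rem:one} covers a single agent.

\section{The Maximal Recursive Rule}

Given a profile, the rule defines a lottery $p_S$ on each nonempty $S\subseteq A$, and $\MR(\pref)=p_A$. The following notation refers to a fixed $S$.

Let $M_j$ be the set of agent $j$'s most preferred alternatives in $S$. The \emph{score} of $a\in S$ is $s(a)=|\{j:a\in M_j\}|$. Let $T_j$ consist of the members of $M_j$ with the highest score. Each agent $j$ splits one point equally over $T_j$, so that $a$ receives
\[
\gamma(a)=\sum_{j:\,a\in T_j}\frac1{|T_j|}
\]
points, and $\gamma(S)=n$. A \emph{minimal set} is an inclusion-minimal set among the nonempty intersections of some of the sets $M_j$. If $M_j=S$ for all $j$, then $p_S$ is uniform on $S$. Otherwise all minimal sets are proper subsets of $S$, and
\[
p_S=\sum_{X\text{ minimal}}\frac{\gamma(X)}{n}\,p_X .
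\]
This is Algorithm~2 of \citet{Aziz16}: its call on a set $S$ with weight $v$ distributes that weight as $v\,p_S$.

It is convenient to index the sum by alternatives. For $a\in S$, put
\[
C(a)=S\cap\bigcap_{j:\,a\in M_j}M_j .
\]

\begin{fact}\label{fact}
If $\gamma(a)>0$, then $C(a)$ is disjoint from every $M_k$ that does not contain $a$, and it is the unique minimal set containing $a$.
\end{fact}

\begin{proof}
Say $a\in T_j$. Any $b\in C(a)$ lies in all the sets $M_k$ that contain $a$. It lies in no others, because $b\in M_j$ gives $s(b)\le s(a)$. So every intersection of sets $M_k$ that meets $C(a)$ contains $C(a)$, which is itself such an intersection.
\end{proof}

The recursion therefore reads
\begin{equation}\label{eq:rec}
n\,p_S=\sum_{a\in S}\gamma(a)\,p_{C(a)} .
\end{equation}
Since $\gamma(S)=n$, no probability is lost, and each $p_S$ is indeed a lottery on $S$. Equation~\eqref{eq:rec} also holds when the recursion stops at $S$, as then every $C(a)$ equals $S$.

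\begin{example}\label{ex}
Let the indifference classes of three agents be, from best to worst,
\[
1:\ \{a,b\},\{c\}\qquad\quad 2:\ \{c\},\{b\},\{a\}\qquad\quad 3:\ \{a\},\{c\},\{b\}.
\]
Without agent $3$, the points of $a,b,c$ are $\frac12,\frac12,1$, and the minimal sets are $\{a,b\}$ and $\{c\}$. The call on $\{a,b\}$ selects $b$, so the outcome is $\frac12b+\frac12c$. With agent $3$, the points are $2,0,1$, the minimal sets are $\{a\}$ and $\{c\}$, and the outcome is $\frac23a+\frac13c$.
\end{example}

\section{Participation Incentives under the Maximal Recursive Rule}

\begin{theorem}\label{thm}
\MR{} satisfies very strong \SD-participation and very strong \DL-participation.
\end{theorem}

\begin{proof}
Fix a profile, an agent $i$, and a lower set $L$ of $i$. Primes mark objects computed without $i$. We show by strong induction on $|S|$ that
\begin{equation}\label{eq:main}
n\,p_S(L)\le(n-1)\,p'_S(L)\qquad\text{whenever }S\not\subseteq L .
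\end{equation}
Fix such an $S$. Every nonempty $X\subsetneq S$ has $p_X(L)\le p'_X(L)$: both sides equal $1$ if $X\subseteq L$, and the induction hypothesis applies otherwise. Consider any $a\in S$ with $\gamma(a)>0$.
\begin{itemize}
\item Suppose $a\in M_i$. Then $C(a)\subseteq M_i$, and $M_i$ is disjoint from $L$ because $S\not\subseteq L$. Hence $p_{C(a)}(L)=0$.
\item Suppose $a\notin M_i$. Then $C(a)=C'(a)$ by definition, and this is a proper subset of $S$ because it misses $M_i$ (Fact~\ref{fact}). Moreover, if $a\in T_j$, then $j\ne i$ and
\[
s'(b)\le s(b)\le s(a)=s'(a)\qquad\text{for all }b\in M_j ,
\]
so $a\in T'_j\subseteq T_j$. Hence $\gamma(a)\le\gamma'(a)$.
\end{itemize}
Applying \eqref{eq:rec} to both profiles now completes the induction:
\[
n\,p_S(L)=\sum_{a\in S\setminus M_i}\gamma(a)\,p_{C(a)}(L)
\le\sum_{a\in S}\gamma'(a)\,p'_{C'(a)}(L)=(n-1)\,p'_S(L).
\]

Taking $S=A$ in \eqref{eq:main}, for every $L$, gives $p_A\pref_i^{\SD}p'_A$. Now let $L$ be the complement of $i$'s best indifference class. If $p'_A(L)>0$, then $p_A(L)<p'_A(L)$, so $i$ strictly prefers $p_A$ under both \SD{} and \DL. If $p'_A(L)=0$, then $p_A(L)=0$ as well, so under both extensions she is indifferent and no lottery is better.
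\end{proof}

\begin{remark}\label{rem:one}
If $i$ is the only agent, only the case $a\in M_i$ occurs, so $p_A(L)=0$ for all her lower sets $L$. The theorem thus holds for $n=1$ too, whichever lottery is assigned to the empty profile.
\end{remark}

\begin{remark}
The factor $(n-1)/n$ in \eqref{eq:main} cannot be lowered for any $n\ge2$. Let $A=\{a,b\}$, let $i$ strictly prefer $a$, and let all other agents strictly prefer $b$. Then $p'_A(b)=1$ and $p_A(b)=(n-1)/n$.
\end{remark}

\begin{remark}
The inequality $\gamma(a)\le\gamma'(a)$ can be strict: in Example~\ref{ex}, the points of $b$ fall from $\frac12$ to $0$ when agent $3$ votes. The first stage of the proof in \citep{Aziz16} states equality here, although the inequality, which its second stage states, is all that it needs.
\end{remark}

\section{Conclusions}

Very strong participation of \MR{} follows from a term-by-term comparison of the recursion with and without the new agent. Apart from the form \eqref{eq:rec} of that recursion, the comparison uses a single property of the points: a new agent never increases the points of an alternative outside her favourites. It also quantifies the incentive, since her vote removes at least a fraction $1/n$ of the probability of each of her lower sets.

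\end{document}
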